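# Dynamic Mechanism Design Beyond Stationary Points: Approximation Schemes for Low-Rank Type Dynamics with Disclosed Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mechanism design can be posed as a search for rules under which truthful reporting is an equilibrium. A recent gradient method for this search reaches stationary points, and reaches global optima over affine mechanism classes when outcomes do not affect types. We give global guarantees over all randomized history-dependent mechanisms. They apply to finite, explicitly given environments in which past reports are disclosed and the ranks of the agents' type-transition matrices have a bounded sum $r$.

In time polynomial in the input, the effective horizon and $1/\varepsilon$, we compute (i) an $\varepsilon$-optimal, $\varepsilon$-incentive-compatible mechanism when outcomes affect types, and (ii) an $\varepsilon$-optimal, *exactly* incentive-compatible mechanism in contextual-bandit environments, without needing transfers. Participation constraints hold within $\varepsilon$. Under the Exponential Time Hypothesis, the exponent in (i) must grow linearly with $r$. If reports are concealed, the problem in (i) is NP-hard already for $r=3$.

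## 1 Introduction

A mechanism designer fixes the behavior she wants and looks for a game that produces it. In *dynamic mechanism design (DMD)*, that game lasts many periods, and the agents' private types change, possibly in response to her decisions. Analytical solutions rely on special structure, such as one-dimensional types (Pavan et al., 2014), which motivates general algorithms.

The paper *Mechanism Design as Inverse Games* (Anonymous, 2026), called MDIG below, minimizes a loss that combines the principal's payoff, participation, and the exploitability of truthful reporting. Its Theorem 4.1 builds on Daskalakis et al. (2020). Given smoothness and gradient dominance, gradient descent-ascent reaches an approximate stationary point, which need not be incentive compatible. Global optimality follows when the environment is a contextual bandit and the mechanism class is affine. Both bounds depend on a distribution mismatch coefficient.

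Other global guarantees avoid either long horizons or persistent private information. Linear programs over histories grow exponentially with the horizon (Papadimitriou et al., 2016; Zhang & Conitzer, 2021). Approximation schemes for auctions use payments and values that are independent over time (Ashlagi et al., 2016; Mirrokni et al., 2018). Closest to us, Gan et al. (2023) obtain exact incentive compatibility over long horizons, for one agent whose *true* information is revealed after every period. In our setting true types are never revealed, they persist, and there may be several agents.

**Contribution.** Sections 2 and 3 define the problem. Section 4 strengthens both conclusions of MDIG's theorem for environments of bounded rank.

| | MDIG, Theorem 4.1 | Our Theorem 4.1 |
|---|---|---|
| Outcomes affect types | Stationary point in a parameterized class | $\varepsilon$-optimal over all mechanisms |
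| Contextual bandit | $\varepsilon$-optimal in an affine class, approximate incentives | $\varepsilon$-optimal over all mechanisms, exact incentives |
| Hypotheses | Smoothness, policy closure, gradient dominance, bounded mismatch | Finite tables, bounded rank, disclosed reports |

The hypotheses are not nested: MDIG also covers simulator-defined models of unbounded rank. Section 5 shows that our restrictions on rank and disclosure cannot be dropped from the general result, under standard complexity assumptions.

## 2 Preliminaries

Two standard facts are collected in Appendix B. All norms are sup norms.

**Finite DMD problems.** There are $n$ agents with finite type sets $\mathcal T_i$, and $\mathcal T=\prod_i\mathcal T_i$. Outcomes lie in a finite set $\mathcal X$. Past outcomes are compressed into a public state $s$ in a finite set, with a given initial state and update $s'=\Phi(s,x)$.

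Initial types have law $\omega=\prod_i\omega_i$. In each period the agents report types and the mechanism chooses $x$. Agent $i$ receives $u_i(t_i,s,x)\in[-1,1]$ and the principal receives $u_0(t,s,x)\in[-1,1]$. Types then move independently according to kernels $F_i(\cdot\mid t_i,s,x)$, whose product is $F$.

Rewards are discounted by $\gamma\in(0,1]$ over $T$ periods. The *effective horizon* is $H=T$ if $T<\infty$, and $H=1/(1-\gamma)$ if $T=\infty$, in which case $\gamma<1$. The data are rational tables of total bit length $N$.

A *mechanism* chooses each outcome, possibly at random, from the reports and outcomes so far. By Kuhn's theorem, internal randomness adds no generality.

**Information regimes.** An agent always sees her own types and reports, and all outcomes.

- In the *concealed* regime she sees nothing else.
- In the *disclosed* regime she also sees everyone's past reports.
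- In the *ex post* regime she also sees the others' past and current reports.

The regimes coincide for one agent. MDIG starts from the concealed regime, but proves its theorem for a belief game whose policies read the joint belief profile. The ex post regime is the closest of ours to that game.

**Rank.** Let $r_i$ be the largest rank of the matrix $F_i(\cdot\mid\cdot,s,x)$ over all $(s,x)$. The *rank* of the problem is $r=\sum_i r_i\ge n$. It is bounded for a bounded number of agents with boundedly many types. It equals $n$, for any number of types, when types are drawn afresh given $(s,x)$.

## 3 Optimal Dynamic Mechanism Design

Fix a regime. For a mechanism $g$, let $v(g)$ and $h_i(g)$ be the expected payoffs of the principal and of agent $i$ under truthful reporting. Let $h_i^*(g)$ be agent $i$'s best payoff over all strategies when the others are truthful. The *exploitability* of truthful reporting is
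$$\varphi(g)=\sum_i\big(h_i^*(g)-h_i(g)\big).$$
The design problem, and MDIG's loss for a target payoff $\delta$ and weights $\alpha,\beta\ge0$, are
$$\mathrm{OPT}=\sup\{v(g):\ \varphi(g)=0,\ h_i(g)\ge0\ \forall i\},$$
$$f(g;\delta)=|v(g)-\delta|+\alpha\varphi(g)+\beta\sum_i|h_i(g)|.$$
Neither mechanisms nor deviations are restricted to a parameterized class. Hiding information only removes deviations, so our exploitability guarantees remain valid if the output is run with concealed reports. The benchmark OPT, however, can be larger in the concealed regime.

## 4 Computational Results

This section treats the disclosed and ex post regimes. We give two representations of an agent's future: upper bounds on what she can obtain (Section 4.1), and exact promises (Section 4.2).

### 4.1 Cap-Based Representation of Deviations

Let $T$ be finite and $\eta\in(0,1)$. Take a spanner (Fact B.1) of the rows of $F_i(\cdot\mid\cdot,s,x)$. For $\|V\|\le T$, round the entries of $F_iV$ at these rows to multiples of $\eta/(2r_i)$, and extend linearly. This gives a set $\mathcal N_i(s,x)\subset\mathbb R^{\mathcal T_i}$ of at most $(4r_iT/\eta+1)^{r_i}$ vectors that approximates every such $F_iV$ within $\eta$.

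A *node* at level $\tau\in\{1,\dots,T\}$ is a tuple $m=(\tau,s,x,o,c)$. It records the previous state, outcome and report profile $o$, together with *caps* $c_i\in\mathcal N_i(s,x)$. The cap $c_i(a)$ is meant to bound agent $i$'s best continuation payoff if her previous true type was $a$. At level $T$ we allow only $c=0$.

Write $s^m=\Phi(s,x)$ and $F_i^m(\cdot\mid a)=F_i(\cdot\mid a,s,x)$, and let $p^m=\prod_iF_i^m(\cdot\mid o_i)$. The root, at level 0, has the initial state, $F_i^m(\cdot\mid a)=\omega_i$, and $c_i(a)=\bar h_i^*$, a free variable. Let $\tilde p^m=(1-\eta)p^m+\eta\,\mathrm{Unif}(\mathcal T)$.

Our program has variables $y,z\ge0$ with $z(\mathrm{root})=1$. At levels $\tau<T$ they satisfy
$$\sum_{x,c'}y(m,t,x,c')=z(m),\qquad z(\tau+1,s,x,t,c')=\sum_{m\text{ at level }\tau,\ s^m=s}\tilde p^m(t)\,y(m,t,x,c').\tag{1}$$
Put $Q_i^m(t_i;\hat t)=\sum_{x,c'}y(m,\hat t,x,c')\,[u_i(t_i,s^m,x)+\gamma c_i'(t_i)]$. For every such node, every $i$ and every $a\in\mathcal T_i$, we require
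$$\sum_{t_i}F_i^m(t_i\mid a)\max_{\hat t_i}\sum_{t_{-i}}p^m_{-i}(t_{-i})\,Q_i^m(t_i;\hat t_i,t_{-i})\le z(m)\,(c_i(a)+2\eta).\tag{2}$$
In the ex post regime the maximum moves inside the sum over $t_{-i}$. Auxiliary variables make (2) linear. Finally, define
$$\bar v=\sum_{m,t,x,c'}\gamma^{\mathrm{level}(m)}\tilde p^m(t)\,y(m,t,x,c')\,u_0(t,s^m,x),$$
and define $\bar h_i$ likewise with $u_i$. The first algorithm solves one linear program over (1)–(2).

### 4.2 Promise-Based Representation of Exact Incentives

**Assumption 1** (Contextual bandit; MDIG's Assumption 4). *The kernels do not depend on $(s,x)$, and the rewards do not depend on $s$.*

Fix an outcome $x^\circ$ and subtract its reward from every player's rewards. Under Assumption 1 this shifts each payoff by a constant, which we restore when testing participation. Now $x^\circ$ pays zero and payoffs lie in $[-2H,2H]$.

A *rule* assigns a lottery over outcomes to each sequence of report profiles. It has *length* $\tau$ if it chooses $x^\circ$ after its first $\tau$ periods. Given a previous profile $o$, its *value* $w$ consists of the following truthful payoffs:

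- $w_0$, the principal's payoff when the previous types were $o$;
- $w_i(a)$, agent $i$'s payoff when they were $(a,o_{-i})$, for each $i$ and $a\in\mathcal T_i$.

The agents' coordinates form the *promise*. Since $w_i$ lies in the column space of $F_i$, promises lie in a space of dimension $r$.

Let $A=(A(t))_{t\in\mathcal T}$ be a family of convex sets of values. Choose a lottery $\xi^t$ and a value $w^t\in A(t)$ for each report profile $t$. With $q_i(t_i;\hat t)=u_i(t_i,\xi^{\hat t})+\gamma w_i^{\hat t}(t_i)$, require
$$\mathbb E_{t_{-i}\sim F_{-i}(\cdot\mid o_{-i})}\big[q_i(t_i;t)-q_i(t_i;\hat t_i,t_{-i})\big]\ge0\qquad\forall i,t_i,\hat t_i.\tag{3}$$
In the ex post regime, require this for each $t_{-i}$ of positive probability instead. Let $(\mathcal BA)(o)$ be the set of resulting vectors
$$w_0=\mathbb E_{t\sim F(\cdot\mid o)}[u_0(t,\xi^t)+\gamma w_0^t],\qquad w_i(a)=\mathbb E_{t\sim F(\cdot\mid a,o_{-i})}\,q_i(t_i;t).$$

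Rounding a promise can violate (3), and there may be no money with which to repair it. Algorithm 1 therefore realizes each promise exactly, as a lottery over grid points. The grid is adapted to the promise set, which may be exponentially thin.

**Algorithm 1** (length $m$, mesh $\mu$)

1. Set $A_0(o)=\{0\}$ for all $o$.
2. For $\tau=0,\dots,m-2$ and each $o$:
   - Let $\Pi$ be the set of promises in $(\mathcal BA_\tau)(o)$. Compute a spanner $b_1,\dots,b_d$ of $\Pi$, and round it as in Appendix C.2.
   - For each $p\in\Pi$ of the form $\mu\sum_jk_jb_j$ with $k_j\in\mathbb Z$, store a point of $(\mathcal BA_\tau)(o)$ with promise $p$ and largest $w_0$.
   - Let $A_{\tau+1}(o)$ be the convex hull of the stored points.
3. Solve the first period, with type law $\omega$ and continuation sets $A_{m-1}$: maximize $v$ subject to (3) and $h_i\ge-\varepsilon$.

After reports $t$, the output mechanism plays $\xi^t$ and moves to a random stored point with mean $w^t$.

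The difficulty is to show that passing to these smaller sets costs little, although (3) may have no slack. The key step (Lemma C.3) expresses every promise through rules that listen to one agent only. This supplies well-centered points toward which all promise sets can be shrunk at once, without changing anyone's incentives.

**Theorem 4.1.** *Consider a finite DMD problem of rank $r$ in the disclosed or ex post regime, with finite or infinite horizon. Let $\varepsilon\in(0,1)$.*

*(a) If the design problem is feasible, then in time $\mathrm{poly}(N)\,(2rH/\varepsilon)^{O(r)}$ one can compute a finite-state mechanism $g$ with*
$$v(g)\ge\mathrm{OPT}-\varepsilon,\qquad\varphi(g)\le\varepsilon,\qquad h_i(g)\ge-\varepsilon\quad\forall i.$$
*For fixed $\alpha,\beta$ and any input target $\delta$, feasible or not, the same time suffices to compute $g$ with $f(g;\delta)\le\inf_{g'}f(g';\delta)+\varepsilon$.*

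*(b) If the design problem is feasible, Assumption 1 holds and $r$ is fixed, then in time polynomial in $N$, $H$ and $1/\varepsilon$ one can compute a finite-state mechanism $g$ with*
$$v(g)\ge\mathrm{OPT}-\varepsilon,\qquad\varphi(g)=0,\qquad h_i(g)\ge-\varepsilon\quad\forall i.$$

## 5 Lower Bounds: Rank and Disclosure

Given $\delta$ and $\varepsilon$, the *gap problem* asks to distinguish two cases:

- **Yes:** some mechanism has $\varphi=0$, all $h_i\ge0$, and $v\ge\delta$.
- **No:** every mechanism with $\varphi\le\varepsilon$ has $v<\delta-\varepsilon$.

In the disclosed and ex post regimes, running the algorithm of Theorem 4.1(a) and evaluating its output decides this problem. Both lower bounds use a finite horizon and $\gamma=1$.

**Theorem 5.1.** *Under the Exponential Time Hypothesis there is $c>0$ such that, for every sufficiently large fixed $r$, the gap problem with one agent and rank at most $r$ cannot be solved in time $O((NH/\varepsilon)^{cr})$.*

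**Theorem 5.2.** *In the concealed regime, the gap problem is NP-hard with $H$ and $1/\varepsilon$ polynomial in $N$. This holds for three agents whose types are i.i.d. over time, so that $r=3$, with rewards that depend on the public state.*

## 6 Conclusion

For finite environments with disclosed reports, bounded rank suffices for global optimization over all dynamic mechanisms. The contextual-bandit assumption then upgrades approximate incentive compatibility to exact incentive compatibility. We do not obtain exact incentives when outcomes affect types, nor exact participation in general.

## References

Abreu, D., Pearce, D., and Stacchetti, E. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

Agarwal, P. K., Har-Peled, S., and Varadarajan, K. Approximating extent measures of points. *JACM*, 2004.

Anonymous. Mechanism design as inverse games: A computational approach to dynamic mechanism design. Manuscript, 2026.

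Ashlagi, I., Daskalakis, C., and Haghpanah, N. Sequential mechanisms with ex-post participation guarantees. arXiv:1603.07229, 2016.

Aumann, R., and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.

Awerbuch, B., and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Bernasconi, M., Castiglioni, M., Marchesi, A., and Mutti, M. Persuading farsighted receivers in MDPs: The power of honesty. *NeurIPS*, 2023.

Daskalakis, C., Foster, D., and Golowich, N. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

Fernandes, A., and Phelan, C. A recursive formulation for repeated agency with history dependence. *JET*, 2000.

Gan, J., Majumdar, R., Mandal, D., and Radanovic, G. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

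Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.

Judd, K., Yeltekin, S., and Conklin, J. Computing supergame equilibria. *Econometrica*, 2003.

MacDermed, L., and Isbell, C. Solving stochastic games. *NeurIPS*, 2009.

Mirrokni, V., Paes Leme, R., Tang, P., and Zuo, S. Optimal dynamic auctions are virtual welfare maximizers. arXiv:1812.02993, 2018.

Papadimitriou, C., Pierrakos, G., Psomas, C.-A., and Rubinstein, A. On the complexity of dynamic mechanism design. *SODA*, 2016.

Pavan, A., Segal, I., and Toikka, J. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 2014.

Schaefer, T. The complexity of satisfiability problems. *STOC*, 1978.

Zhang, H., and Conitzer, V. Automated dynamic mechanism design. *NeurIPS*, 2021.

## A Additional Related Work

**Recursive methods.** The operator $\mathcal B$ follows Abreu et al. (1990), with the type-contingent promises of Fernandes & Phelan (2000). Bounding an informed player's payoff type by type is classical (Aumann & Maschler, 1995). Value sets and promises are discretized by Judd et al. (2003), MacDermed & Isbell (2009), Bernasconi et al. (2023) and Gan et al. (2023). Theorem 4.1(a) combines these ideas with low-rank nets and a single occupancy program.

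**Exact incentives.** Gan et al. preserve incentives exactly when the promise is a scalar. Their model also allows hidden actions and outcome-dependent transitions. Our promises are vectors, and their feasible sets depend on earlier reports. The adapted grid resembles the construction of Agarwal et al. (2004), and identity (4) below is a dynamic form of Hoeffding's (1948) projection.

**Hardness.** Zhang & Conitzer (2021) prove that long-horizon DMD is NP-hard to approximate when the number of states is unrestricted. Theorem 5.1 borrows their device of opposing the two players' interests.

## B Additional Preliminary Definitions

**Fact B.1** (Awerbuch & Kleinberg, 2008). Every bounded set $A$ spanning a $d$-dimensional space contains a *spanner*: points $b_1,\dots,b_d$ such that each point of $A$ is $\sum_ja_jb_j$ with $|a_j|\le2$. A spanner is computable in polynomial time if $A$ is a finite rational set or a projection of an explicitly given rational polytope.

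**Fact B.2** (Schaefer, 1978; Impagliazzo et al., 2001). In positive 1-in-3-SAT, each clause lists three variables, exactly one of which must be true. Under the Exponential Time Hypothesis, there is $c_0>0$ such that instances with $m$ clauses cannot be solved in time $O(2^{c_0m})$.

## C Omitted Results and Proofs

### C.1 Proof of Theorem 4.1(a)

Set $\zeta=\varepsilon/(4n(1+\alpha+\beta))$. If the horizon is infinite, truncate it to $T=\lceil H\ln(2H/\zeta)\rceil$ and play a constant outcome afterwards. This changes each of $v,h_i,h_i^*$ by at most $\zeta/2$, for every mechanism. Set $\eta=\zeta/(4T^2)$.

In the *perturbed process*, each period's type profile is redrawn uniformly with probability $\eta$. A coupling shows that this changes truthful payoffs by at most $2T\cdot T\eta=\zeta/2$.

**From mechanisms to feasible points.** Fix $g$ and a history $\sigma$ of reports and outcomes. Let $W_i^\sigma(a)$ be agent $i$'s best continuation payoff when her previous type was $a$ and the others continue truthfully from their last reports.

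For a nonempty history this vector has the form $F_iV$ with $\|V\|\le T$. Round it to a cap within distance $\eta$, using zero at level $T$. This assigns a node to $\sigma$. At the root, let $\bar h_i^*$ be agent $i$'s best payoff.

Let $z(\sigma)$ be the probability of $\sigma$ in the perturbed process, and put $y(\sigma,t,x)=z(\sigma)g(x\mid\sigma,t)$. The Bellman equation for $W_i^\sigma$, multiplied by $z(\sigma)$, is (2) with equality, with $W$ in place of the caps and without the term $2\eta$. Rounding costs at most $\eta z(\sigma)$ on each side, so (2) holds for each history.

Now sum over the histories assigned to each node. The left side of (2) is sublinear in $y$, so (1)–(2) hold. At this feasible point, $\bar v,\bar h_i,\bar h_i^*$ are within $\zeta$ of $v(g),h_i(g),h_i^*(g)$.

**From feasible points to mechanisms.** At a node with $z(m)>0$, on reports $t$, draw $(x,c')$ with probability $y(m,t,x,c')/z(m)$ and move to the corresponding node. Since $\tilde p^m$ has full support, the next node has positive $z$, whatever is reported. The numbers $\bar v,\bar h_i$ are this mechanism's payoffs in the perturbed process, so they are within $\zeta$ of $v,h_i$.

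Suppose only agent $i$ deviates, and let her observe the nodes. At node $m$, the others' current types have law $p^m_{-i}$, independently of her type and the past. Backward induction using (2) bounds her continuation payoff at level $\tau$ by $c_i(a)+2\eta(T-\tau)$, where $a$ is her previous true type. Hence $h_i^*\le\bar h_i^*+\zeta$.

**The linear programs.** Maximize $\bar v$ subject to (1)–(2), $\bar h_i^*-\bar h_i\le2\zeta$ and $\bar h_i\ge-\zeta$. Every mechanism in the definition of OPT gives a feasible point. The output therefore satisfies $v\ge\mathrm{OPT}-2\zeta$, $\varphi\le4n\zeta$ and $h_i\ge-2\zeta$.

For the loss, minimize
$$|\bar v-\delta|+\alpha\sum_i(\bar h_i^*-\bar h_i)+\beta\sum_i|\bar h_i|$$
over (1)–(2). Each of the two translations loses at most $(1+2n\alpha+n\beta)\zeta\le\varepsilon/2$.

Both programs have size $\mathrm{poly}(N,T)\prod_i(4r_iT/\eta+1)^{O(r_i)}$, which gives the stated time. ∎

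### C.2 Proof of Theorem 4.1(b)

Call a rule *$o$-truthful* if its own lotteries and continuation values satisfy (3) at the start, and also after every report sequence, with the last report profile in place of $o$. Define *$\omega$-truthful* in the same way, using $\omega$ in the first period. By the one-shot deviation principle, this means that truth is optimal after every history and for every type.

For $\tau\le\infty$, let $K_\tau(o)$ be the set of values of $o$-truthful rules of length $\tau$, and let $P_\tau(o)$ be the set of their promises. Values and constraints are linear in the rule. So these sets are convex, contain 0, and increase with $\tau$. By definition, $K_{\tau+1}=\mathcal BK_\tau$ and $K_\infty=\mathcal BK_\infty$. We also apply $\mathcal B$ to promises alone.

**Lemma C.1.** *Every mechanism with $\varphi=0$ has the same truthful payoffs as some $\omega$-truthful rule of length $T$.*

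*Proof.* Assign to each report sequence the marginal law of the outcome it induces. Types are exogenous, so this rule $g$ preserves the payoffs of all strategies that ignore outcomes. Against a rule, outcomes are independent noise given the disclosed reports, and ignoring them costs nothing. Thus $\varphi(g)=0$.

Follow $g$ until some agent's report sequence first has probability zero under her chain. If this happens to several agents at once, play $x^\circ$ from then on. If it happens to $i$ alone, keep running $g$, with two changes:

- Replace the others' later reports by simulated continuations of their chains.
- Replace $i$'s current and later reports by those of an optimal strategy in $g$ for the types she reports. Choose this strategy to depend only on the report history and current type, and to be optimal everywhere.

Average over the simulation to obtain a rule. Any unilateral deviation now earns the payoff of some deviation in $g$. Truth is optimal in $g$ at histories and types of positive probability, because $\varphi(g)=0$. Elsewhere an agent is either ignored or represented by an optimal strategy. ∎

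Call a family of vectors $e=(e(o))_o$ *neutral* if $e_i(o)$ does not depend on $o_i$, for each agent $i$. The promises of any fixed rule, as $o$ varies, are neutral.

**Lemma C.2.** *The operator $\mathcal B$ is monotone. For $\lambda\in[0,1]$,*
$$\mathcal B(\lambda A+(1-\lambda)A')\supseteq\lambda\mathcal BA+(1-\lambda)\mathcal BA',\qquad\mathcal B(\lambda A)\supseteq\lambda\mathcal BA.$$
*If $e$ is neutral, then $\mathcal B(A+e)=\mathcal BA+e'$, where $e'$ is neutral and $\|e'\|\le\|e\|$.*

*Proof.* Monotonicity is immediate. Solutions of (3) can be mixed, and $0\in\mathcal B\{0\}$. A neutral translation cancels in (3). It adds $\gamma\,\mathbb E_{t\sim F(\cdot\mid a,o_{-i})}e_i(t)(t_i)$ to $w_i(a)$, which does not involve $o_i$. It adds $\gamma\,\mathbb E_{t\sim F(\cdot\mid o)}e_0(t)$ to $w_0$. ∎

A rule is *solo* if it reads only one agent's reports and is truthful for her. Such a rule is $o$-truthful for every $o$. Let $D_\tau(o)\subseteq P_\tau(o)$ be the set of promises of mixtures of solo rules of length $\tau$. Put $\kappa=1/(16nr|\mathcal T|)$.

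**Lemma C.3.** *For every $\tau\le\infty$, we have $P_\tau\subseteq n(D_\tau-D_\tau)$. There is a neutral family $d_\tau$ such that*
$$d_\tau+\kappa(P_\tau-P_\tau)\ \subseteq\ d_\tau+2n\kappa(D_\tau-D_\tau)\ \subseteq\ P_\tau.$$

*Proof.* Let $g$ be $o$-truthful. Obtain $g^{(i)}$ by replacing all reports except $i$'s with independent chains started from $o_{-i}$, and averaging. This rule is solo, because truth remains optimal for $i$ even if she sees the simulated past. Obtain $g^{(0)}$ by simulating every agent. Writing $p$ for the promise at $o$, we claim that
$$p(g)=\sum_{i=1}^np(g^{(i)})-(n-1)\,p(g^{(0)}).\tag{4}$$

Consider coordinate $(i,a)$. The rules $g$ and $g^{(i)}$ give the same payoff. For $j\ne i$, the outcomes under $g^{(j)}$ have the same law as under $g^{(0)}$, and are independent of $i$'s types. Her reward depends only on her own type and the outcome, so these two payoffs also agree. This proves (4), and hence the first inclusion.

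Fix $o$ and take a spanner $b_j$ of $D=D_\tau(o)$. Points of $D-D$ have coefficients in $[-4,4]$. Since $0\in D$,
$$\frac1{2r}\sum_jb_j+\frac1{8r}(D-D)\subseteq D.$$
Choose a mixture of solo rules whose promise at $o$ is $\frac1{2r}\sum_jb_j$. Average these rules over all $o$, and let $d_\tau$ be the promise family of the average. Convexity gives
$$d_\tau(o)+\frac{D_\tau(o)-D_\tau(o)}{8r|\mathcal T|}\subseteq D_\tau(o)\qquad\text{for every }o.\qquad∎$$

For a solo rule of agent $i$, list every agent's payoff from every previous profile. Let $E^i_\tau$ be the set of these lists for rules of length $\tau$. Let $Z^i_\tau$ be its projection on $i$'s own payoffs.

**Lemma C.4.** *For fixed $r$ and every finite $\tau$, each of $E^i_\tau$, $Z^i_\tau$ and $P_\tau(o)$ contains a basis of its span with bit length $\mathrm{poly}(N)$. Each contains a ball, relative to its span, of radius $\rho=2^{-\mathrm{poly}(N)}$. These bounds are independent of $\tau$, and the spans are constant for $\tau\ge R:=n\prod_jr_j$.*

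*Proof.* Each agent's list of payoffs lies in the column space of $\bigotimes_jF_j$. So the increasing sets $E^i_\tau$ lie in a space of dimension $R$.

These sets obey the analogous recursion, in which lotteries and continuations depend only on $i$'s report. The proof of Lemma C.2 applies to it. Translating all continuations by the same vector of $\operatorname{span}E^i_\tau$ leaves incentives unchanged.

Suppose $E^i_\tau$ and $E^i_{\tau+1}$ have the same span. Then $E^i_\tau\supseteq\lambda E^i_{\tau+1}+e$ for a relative interior point $e$ and some $\lambda\in(0,1]$. One step of the recursion gives $E^i_{\tau+1}\supseteq\lambda E^i_{\tau+2}+e'$. So the span never grows again, and it is constant from $\tau=R$ on.

For $\tau\le R$, the solo rules of agent $i$ form an explicit polytope of size $N^{O(R)}$. The images of its vertices supply a basis of polynomial bit length. The basis for $R$ serves for all larger $\tau$.

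The claims pass to the projections $Z^i_\tau$, and to $D_\tau(o)$, a convex hull of projections. They pass to $P_\tau(o)\supseteq D_\tau(o)$ because Lemma C.3 gives equal spans. Finally, the simplex formed by 0 and a basis of polynomial bit length contains the stated ball. ∎

**Lemma C.5.** *Let $T=\infty$ and fix $r$. Every $\omega$-truthful rule can be replaced by an $\omega$-truthful rule of length $\mathrm{poly}(N,H,\log(1/\varepsilon))$, changing each truthful payoff by at most $\varepsilon/2$.*

*Proof.* **Step 1: a gluing claim.** Suppose $P_\ell\supseteq\lambda P_\infty+e$, with $e$ neutral and $\lambda\in(0,1]$. We claim that every truthful rule has a truthful replacement of length $O((\ell/\lambda+H)\log(8H/\xi))$ that changes payoffs by at most $\xi$, from any initial law.

If $P_k\supseteq aP_\infty+e_k$, with $e_k$ neutral, then $\ell$ applications of Lemma C.2 give
$$P_{k+\ell}\supseteq aP_\infty+(1-a)P_\ell+e'\supseteq\big(a+(1-a)\lambda\big)P_\infty+e''.$$
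Thus $P_{j\ell}\supseteq aP_\infty+\bar e$, where $a=1-(1-\lambda)^j$ and $\bar e$ is neutral.

Given a truthful rule $g$, play $ag+(1-a)x^\circ$ for $k$ periods. Suppose the last reports are $t$ and $g$'s continuation promise is $p$. Continue with a $t$-truthful rule of length $j\ell$ and promise $ap+\bar e(t)$.

By backward induction, every earlier promise is $a$ times that of $g$ plus a neutral term. Every earlier inequality (3) is therefore multiplied by $a$ and still holds. Payoffs change by at most $2H(1-a)+4H\gamma^k$. Choosing $j$ and $k$ accordingly proves the claim.

**Step 2: solo rules.** Let $A$ be convex and contain a relative $\rho$-ball around $e$. If each point of $A'\subseteq\operatorname{span}A$ is within $\rho$ of a point of $A$, then
$$A\supseteq\tfrac12A'+\tfrac12e,\tag{5}$$
because $\frac12a'+\frac12e=\frac12a+\frac12(e+a'-a)$.

Truncate a solo rule of agent $i$ after $\tau$ periods and compose it with her optimal strategy. The result is solo, and her own promise changes by at most $2H\gamma^\tau$. Hence $Z^i_\infty\subseteq\operatorname{span}Z^i_R$. By Lemma C.4 and (5), $Z^i_\ell\supseteq\frac12Z^i_\infty+\frac12e$ for some $\ell=\mathrm{poly}(N,H)$.

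Apply Step 1 to the problem with agent $i$ alone. Its payoff estimate holds for any bounded rewards, including those of the other agents. Letting $\xi\to0$ shows that $E^i_\infty\subseteq\operatorname{span}E^i_R$. Taking $\xi=\rho$ and using (5) gives $E^i_\infty\subseteq2(E^i_{\ell'}-E^i_{\ell'})$ for a common $\ell'=\mathrm{poly}(N,H)$.

**Step 3: all rules.** Step 2 implies $D_\infty\subseteq2(D_{\ell'}-D_{\ell'})$. Lemma C.3 now gives $P_\infty\subseteq4n(D_{\ell'}-D_{\ell'})$, and then
$$P_{\ell'}\supseteq d_{\ell'}+\tfrac\kappa2P_\infty.$$
Apply Step 1 with $\lambda=\kappa/2$ and $\xi=\varepsilon/2$. ∎

*Proof of Theorem 4.1(b).* Let $m=T$ if $T$ is finite, and otherwise let $m$ be the length from Lemma C.5. Set $\eta=\varepsilon/(8Hm)$, and run Algorithm 1 with $\mu=\eta\kappa/(2r)$.

**Exact incentives.** By induction, $A_\tau\subseteq K_\tau$. At each stored point, truthful play delivers exactly its value, and (3) holds exactly. Backward induction shows that truth is optimal even for an agent who observes the stored points. So $\varphi=0$.

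**The invariant.** Write $A\succeq A'$ if every point of $A'$ is matched by a point of $A$ with the same promise and at least the same $w_0$. The operator $\mathcal B$ preserves this relation. We show by induction that
$$A_\tau\succeq(1-\tau\eta)K_\tau+e_\tau,\qquad e_\tau\text{ neutral},\quad\|e_\tau\|\le2H\eta\tau.\tag{6}$$
The case $\tau=0$ is trivial. Given (6), Lemma C.2 yields
$$\mathcal BA_\tau\succeq(1-\tau\eta)K_{\tau+1}+e'.\tag{7}$$
Fix $o$ and write $P=P_{\tau+1}(o)$. The set $\Pi$ lies in $P$ and contains a translate of $\frac12P$. So $\Pi$ has the same span as $P$, and $\Pi-\Pi$ contains the relative $\rho$-ball around 0.

*Rounding the spanner.* Round each spanner vector within this span, with error at most $\rho/(8r)$. To do so, round its coordinates in the reduced echelon basis. By Lemma C.4, the result has $\mathrm{poly}(N)$ bits, independently of $\tau$.

Each error lies in $(\Pi-\Pi)/(8r)$, so its coefficients in the original spanner are at most $1/(2r)$ in absolute value. The change of basis is thus within $1/2$ of the identity in operator norm. Consequently $\Pi$ has coefficients in $[-4,4]$ in the rounded basis $b_j$. Moreover, $b_j\in2(P-P)$.

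*The inductive step.* Take $(w_0,p)\in K_{\tau+1}(o)$. Using the promise coordinates of $e'$, put
$$\tilde p=(1-(\tau+1)\eta)\,p+\eta\,d_{\tau+1}(o)+e'(o).$$
Every corner of a grid cell containing $\tilde p$ lies in $\tilde p+2r\mu(P-P)=\tilde p+\eta\kappa(P-P)$. By Lemma C.3, it equals
$$(1-(\tau+1)\eta)\,p+\eta p'+e'(o)\qquad\text{for some }p'\in P.$$
By (7), this corner is stored, with principal's payoff at least $(1-(\tau+1)\eta)w_0-2H\eta+e_0'(o)$. Since $\tilde p$ is a convex combination of the corners, (6) holds with $e_{\tau+1}=e'+\eta(-2H,d_{\tau+1})$.

**Payoffs.** Take any mechanism in the definition of OPT. Lemmas C.1 and C.5 replace it by an $\omega$-truthful rule of length $m$, with error at most $\varepsilon/2$.

Give that rule's first-period lotteries weight $1-(m-1)\eta$, put the remaining weight on $x^\circ$, and use the continuations supplied by (6). This satisfies (3) and lowers each payoff by at most $4H\eta m=\varepsilon/2$. It is therefore feasible in the last step of Algorithm 1, which proves $v\ge\mathrm{OPT}-\varepsilon$.

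**Running time.** There are at most $(8/\mu+1)^r$ grid points for each $(\tau,o)$. Apart from input data, the constraints of each linear program involve only grid promises. These have polynomial bit length, and hence so do basic optimal solutions. The bit length of a common denominator of the stored principal payoffs increases by a fixed polynomial at each level. The total time is polynomial. ∎

### C.3 Proof of Theorem 5.1

Take a positive 1-in-3-SAT instance with $m$ clauses. Split the clauses into $k=\lfloor(r-1)/2\rfloor$ groups of size at most $\lceil m/k\rceil$. Within each group, give the clauses weights $1,4,4^2,\dots$.

Let $A_j$ be the total weight of group $j$, and let $a_{yj}$ be the weight of the occurrences of variable $y$ in it. Then $\sum_ya_{yj}=3A_j<M:=4^{\lceil m/k\rceil}$. No carries occur in base 4. So an assignment $(x_y)$ is a solution exactly when every $\Delta_j=\sum_ya_{yj}x_y-A_j$ is zero.

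The agent has $2k$ live types $(j,\pm)$, initially uniform, and one absorbing dead type. A live type either persists or dies. The public state counts periods. Put $q=1-1/M$.

- In the period for variable $y$, the outcome is a bit $x_y$. Type $(j,+)$ survives with probability $q^{a_{yj}x_y}$, and type $(j,-)$ with probability $q^{a_{yj}(1-x_y)}$.
- In one further period, their survival probabilities are $q^{M-A_j}$ and $q^{M-2A_j}$.
- In the last period, if the agent is alive, she receives 1 and the principal receives $-1$. All other rewards are zero.

A fixed outcome sequence gives survival probability
$$\frac{q^M}{2k}\sum_j\big(q^{\Delta_j}+q^{-\Delta_j}\big).$$
This equals $q^M$ for a solution. Otherwise it is at least $q^M+3\varepsilon$, where $\varepsilon=1/(24kM^2)$, because $q^M\ge1/4$ and $q+q^{-1}-2\ge M^{-2}$.

Set $\delta=-q^M$. If a solution exists, playing it regardless of reports gives a Yes instance. Otherwise, against any mechanism, constant reports make the outcomes independent of the agent's types and guarantee her $q^M+3\varepsilon$. Then $\varphi\le\varepsilon$ implies $v=-h_1\le\delta-2\varepsilon$.

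The rank is at most $2k+1\le r$. Both $NH/\varepsilon$ and the construction time are $2^{O(m/k)}\mathrm{poly}(m)$, with an absolute constant in the exponent. For small $c$ and large $r$, an algorithm with the stated time would contradict Fact B.2. ∎

### C.4 Proof of Theorem 5.2

We reduce from 3-colorability of a graph with $\nu\ge2$ vertices. Let $G$ be its Cartesian product with a triangle, with vertices $\{1,\dots,M\}$, $M=3\nu$, and $E\ge M$ edges. If the original graph is 3-colorable, cyclic shifts of a coloring partition $G$ into three independent sets of size $\nu$. Otherwise every independent set of $G$ has size at most $\nu-1$.

**The instance.** Put
$$L=4EM^2,\qquad P(y)=\frac{y(y-1)}{2ML},\qquad\sigma=\frac1{\nu-1/2}.$$
In each period, the three agents' types are drawn uniformly from $\{1,\dots,M\}$, $\{0,\dots,M\}$ and $\{1,\dots,L\}$. Let $j$ be agent 1's initial type, and set $\bar P=\mathbb EP(j)$ and $\delta=-\operatorname{Var}P(j)$.

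Some outcomes are declared *legal*. Each illegal outcome costs the principal $1/2$.

1. The first outcome is a bit $x$. It is legal if $x=\mathbf 1\{t_3\le L/2+j\}$. Agent 1 receives $xj/M$.
2. Each edge takes two periods. In the first, the mechanism *excludes* one endpoint, and either choice is legal. In the second, it either continues, or stops and *names* a vertex. If $t_3\le L/(2E)$, the legal choices are to stop and name a vertex other than the one just excluded. Otherwise only continuing is legal.
3. If play has not stopped, a final outcome $(y,z)$ names $y$. It is legal if $z=t_2$. If $t_2=0$, agent 2 receives $\mathbf 1\{z=y\}+\sigma\mathbf 1\{z=0\}$.

Exactly one vertex $y$ is named on every path. At that time, agent 1 loses $P(y)$ and the principal loses $(P(y)-\bar P)^2$. All other rewards are zero. The public state stores the period, the last excluded endpoint, and whether play has stopped. The instance has polynomial size.

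**Yes case.** Play legally, and let $I$ be the class of the partition that contains agent 1's first report. For each edge, exclude an endpoint outside $I$, by a rule depending only on $I$. Name the reported vertex.

Raising the first report from $l$ to $l+1$ changes type $j$'s payoff by $(j-l)/(ML)$, so truth is optimal for agent 1. Agent 3 is indifferent.

Agent 2 learns at most $x$ and $I$ about $j$. Her posterior probability of any vertex is at most
$$\frac{1/2+M/L}{\nu(1/2-M/L)}\le\sigma.$$
So her type 0 cannot gain by guessing, and her other types are indifferent. All agents have nonnegative expected payoffs, and $v=\delta$.

**No case.** Suppose $\varphi\le\varepsilon$ and $v\ge\delta-\varepsilon$. Under truthful play, let $\iota$ be the probability of any illegal outcome. Put $\Delta=\mathbb E(P(y)-P(j))^2$ and $d_j=\mathbb E[P(y)\mid j]-P(j)$.

We first show that the mechanism almost always names $j$. The probability $\Pr[x=1\mid j]$ is within $M\iota$ of $1/2+j/L$. Type $j$ gains at most $M\varepsilon$ by reporting $j+1$. Therefore
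$$d_{j+1}-d_j\ge-M(\varepsilon+2\iota).$$
The function $P$ is increasing, with values in $[0,M/(2L)]$. For an independent copy $j'$ of $j$, it follows that
$$2\operatorname{Cov}(d_j,P(j))=\mathbb E\big[(d_j-d_{j'})(P(j)-P(j'))\big]\ge-\frac{M^3(\varepsilon+2\iota)}{2L}\ge-\frac{\varepsilon+2\iota}8.$$
Expanding $\mathbb E(P(y)-\bar P)^2$ now gives
$$v\le\delta-\frac\iota2-\Delta+\frac{\varepsilon+2\iota}8.$$
Hence $\iota\le8\varepsilon$ and $\Delta\le2\varepsilon$. Distinct values of $P$ differ by at least $1/(ML)$, so $\Pr[y\ne j]\le2M^2L^2\varepsilon$.

If $j$ is excluded at an edge, the next period requires stopping with independent probability $1/(2E)$. That forces an illegal outcome or $y\ne j$. Call a path *bad* if it has an illegal outcome, has $y\ne j$, or ever excludes $j$. Bad paths have probability at most
$$\lambda=(2E^2+1)(8+2M^2L^2)\,\varepsilon.$$

The last period is reached with probability $\pi\ge1/2-\iota$. The vertices never excluded then form a public independent set $I$, with $|I|\le\nu-1$. Let agent 2, when her final type is 0, report a uniform element of $I$, or report 0 if $I$ is empty.

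Under truthful play her final report is uniform on $M+1$ values, independently of the past. So under any other choice of that report, paths that are bad relative to the reports have probability at most $(M+1)\lambda$.

Conditional on final type 0, the deviation earns at least $(\pi-\lambda)/(\nu-1)-(M+1)\lambda$. Truth earns at most $\sigma\pi+(M+1)\lambda$. Thus
$$\varphi\ge\frac1{M+1}\left(\frac{\pi}{2\nu^2}-(2M+3)\lambda\right).$$
For a sufficiently small inverse-polynomial $\varepsilon$, the right side exceeds $\varepsilon$. This contradiction shows that the instance is a No instance. ∎
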